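\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Quadratic Optimality for Local Clustering\\ on Complex Graphs and Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local clustering looks for a set of low conductance, starting from given seed vertices. Li, Fu, Liu and He studied the PageRank sweep on weighted, directed and self-looped graphs and on hypergraphs with edge-dependent vertex weights. Their main theorem states that, under two conditions and with probability at least $\frac12$, the sweep attains conductance $O(\sqrt{\Phi^*})$, where $\Phi^*$ is the conductance of the best cluster containing the seeds. The bound is $\sqrt{235\,\Phi^*}$ when that cluster has volume at most $\frac13$. In this paper, we give a short, self-contained proof. We test the PageRank equation against two functions and apply the Cauchy--Schwarz inequality, with no Lov\'asz--Simonovits curve and no induction. The proof gives $\sqrt{170\,\Phi^*}$ for all volumes up to $\frac12$. It also shows that every seed set holding at least half of the cluster's volume succeeds.
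\end{abstract}

\section{Introduction}

A standard way to grow a cluster from seed vertices is the algorithm of Andersen, Chung and Lang (ACL)~\cite{ACL06}. It sorts the vertices by normalized personalized PageRank and returns the best prefix. The original analysis and its extension to directed graphs~\cite{ACL08} lose a square root and a logarithmic factor in the conductance. Li, Fu, Liu and He~\cite{LFLH} carried the algorithm over to general graphs (GeneralACL) and to hypergraphs (HyperACL). For a random seed \emph{set}, they stated a guarantee with no logarithm, which they call quadratic optimality. Their argument runs through the Lov\'asz--Simonovits curve~\cite{LS90}, some ten lemmas and four intermediate theorems.

In this work, we prove their theorem (\textbf{Theorem~\ref{thm:main}}) by estimating one number in two ways. The number measures how far the PageRank vector is from stationarity \emph{on the seeds}. If every sweep set has large conductance, it is small, by the classical Cheeger computation. If the seeds lie in a cluster with a small boundary, it is large. We see this by summing the PageRank equation over the low-ranked vertices of the cluster (Lemma~\ref{lem:tail}), which is the new step. Every ingredient, including the Cheeger computation, is proved in Appendix~\ref{ap:proofs}.

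The shorter argument also proves more. The constant obtained in~\cite{LFLH} diverges as the volume of the cluster approaches $\frac12$, while ours is absolute. In addition, one intermediate theorem of~\cite{LFLH} is false as stated (Appendix~\ref{ap:discussion}). Our proof shows that the main theorem holds nonetheless.

\section{Preliminaries}

We keep the notation of~\cite{LFLH}. The vertex set $\cV$ is finite, with $|\cV|\ge2$, and $\bar\cT=\cV\setminus\cT$. Distributions are row vectors, and $p(\cT)=\sum_{v\in\cT}p(v)$. We write $\{f>t\}$ for $\{v\in\cV: f(v)>t\}$. A sum with no stated range runs over $\cV$.

\subsection{Graphs and Hypergraphs}

A graph, which may have weights, directions and self-loops, enters the problem only through the transition matrix $P$ of its random walk. The same is true of a hypergraph.

\begin{definition}[Hypergraph random walk~\cite{CR19}]
Let each hyperedge $e$ have a weight $\omega(e)$ and vertex weights $\gamma_e(v)$, which vanish for $v\notin e$. With $d(u)=\sum_{e\ni u}\omega(e)$ and $\delta(e)=\sum_v\gamma_e(v)$, the walk has transition probabilities
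\[
P_{u,v}=\sum_{e\ni u}\frac{\omega(e)}{d(u)}\,\frac{\gamma_e(v)}{\delta(e)}.
\]
\end{definition}

One proof therefore covers both algorithms. We need only the connectivity assumed in~\cite{LFLH}, and we use neither reversibility nor aperiodicity.

\begin{assumption}
$P$ is row-stochastic and irreducible. Its stationary distribution is denoted by $\phi$, so that $\phi P=\phi$ and $\phi>0$.
\end{assumption}

\subsection{Stationary Flow}

Let $Q_{u,v}=\phi(u)P_{u,v}$. Both marginals of $Q$ equal $\phi$. Hence every $h:\cV\to\mathbb R$ satisfies
\begin{equation}\label{eq:flow}
\sum_{u,v}Q_{u,v}\bigl(h(u)-h(v)\bigr)=0.
\end{equation}
We write $\|h\|^2=\sum_v\phi(v)h(v)^2$.

\section{Local Clustering}

\subsection{Volumes and Conductance}

\begin{definition}[Volume, boundary and conductance~\cite{ACL08,LFLH}]
For $\cT\subseteq\cV$, let $\vol(\cT)=\phi(\cT)$ and $|\partial\cT|=\sum_{u\in\cT,\,v\notin\cT}Q_{u,v}$. For $\cT\ne\emptyset,\cV$, let
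\[
\Phi(\cT)=\frac{|\partial\cT|}{\min(\vol(\cT),\vol(\bar\cT))}.
\]
\end{definition}

Taking $h=\mathbf 1_\cT$ in~\eqref{eq:flow} gives $|\partial\cT|=|\partial\bar\cT|$. This number is at most either volume, and it is positive by irreducibility. Thus $0<\Phi(\cT)\le1$.

\subsection{Sweeping a Personalized PageRank Vector}

\begin{definition}[Lazy PageRank and starting distribution]
For $\alpha\in(0,1]$ and a distribution $s$, let $pr(\alpha,s)$ be the unique solution of
\begin{equation}\label{eq:ppr}
p=\alpha s+(1-\alpha)\,pM,\qquad M=\tfrac12(I+P).
\end{equation}
It equals $\alpha\sum_{k\ge0}(1-\alpha)^k sM^k$, so it is a distribution. A nonempty seed set $\cS$ has starting distribution $\psi_\cS(v)=\phi(v)\mathbf 1_\cS(v)/\vol(\cS)$.
\end{definition}

\begin{definition}[Sweep~\cite{ACL06}]
The \emph{density} of a distribution $p$ is $f=p/\phi$. Sort the support of $p$ by nonincreasing density. The \emph{sweep sets} are the nonempty prefixes of this order other than $\cV$, and $\Phi(p)$ is their least conductance.
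\end{definition}

However ties are broken, each level set $\{f>t\}$ other than $\emptyset$ and $\cV$ is a sweep set. When the sweep is run to the end, GeneralACL and HyperACL return a set of conductance $\Phi(pr(\alpha,\psi_\cS))$. This is the quantity bounded in~\cite{LFLH} and in the next section.

\section{Analyzing the Andersen-Chung-Lang Sweep}

\subsection{Balance Identity}\label{sec:balance}

Fix a nonempty set $\cS$ and $\alpha\in(0,1)$, and put
\[
s=\psi_\cS,\qquad p=pr(\alpha,s),\qquad f=\frac{p}{\phi},\qquad \sigma=\Phi(p),\qquad \beta=\frac{2\alpha}{1-\alpha}.
\]
Equation~\eqref{eq:ppr} rearranges to $\beta(s-p)=p-pP$. Multiplying by a function $h$ and summing gives the case $t=0$ of the \emph{balance identity}
\begin{equation}\label{eq:balance}
\beta\sum_v\bigl(s(v)-p(v)\bigr)h(v)=\sum_{u,v}Q_{u,v}\bigl(f(u)-t\bigr)\bigl(h(u)-h(v)\bigr).
\end{equation}
By~\eqref{eq:flow}, the identity then holds for every real $t$.

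The density $f$ is nonnegative and has mean $1$ under $\phi$. We measure its distance from $1$ on the seeds.

\begin{definition}[Seed deviation]
$X=\bigl(\sum_v s(v)(f(v)-1)^2\bigr)^{1/2}$.
\end{definition}

\subsection{Upper Bound of the Deviation}

The first lemma is the classical sweep form of Cheeger's inequality~\cite{LS88,SJ89,Mih89,Chu05}. It holds for any distribution $p$.

\begin{lemma}\label{lem:cheeger}
Let $D=\sum_{u,v}Q_{u,v}(f(u)-f(v))^2$. Then $\sigma^2\|f-1\|^2\le D$. (Proof in Appendix~\ref{pf:cheeger})
\end{lemma}

The choice $h=f$ in~\eqref{eq:balance} evaluates $D$ and leads to the following bound.

\begin{lemma}\label{lem:upper}
$\sigma^2\vol(\cS)\,X\le2\beta$. (Proof in Appendix~\ref{pf:upper})
\end{lemma}

\subsection{Lower Bound of the Deviation}

Now let $\cC$ be a set containing the seeds. Taking $h$ in~\eqref{eq:balance} to be the indicator of $\cC\cap\{f\le t\}$ shows that few seeds have low density.

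\begin{lemma}\label{lem:tail}
If $\cS\subseteq\cC$, then for every $t\ge0$,
\[
s(\{f\le t\})\le t\Bigl(\vol(\cC)+\frac{|\partial\cC|}{\beta}\Bigr).
\]
(Proof in Appendix~\ref{pf:tail})
\end{lemma}

\subsection{Quadratic Optimality}

Comparing the two bounds gives a guarantee for every seed set inside a cluster.

\begin{theorem}\label{thm:det}
Let $\emptyset\ne\cS\subseteq\cC$ with $\vol(\cC)\le\frac12$, and let $\alpha=\Phi(\cC)$. Then
\[
\Phi(pr(\alpha,\psi_\cS))^2<85\,\frac{\vol(\cC)}{\vol(\cS)}\,\Phi(\cC).
\]
(Proof in Appendix~\ref{pf:det})
\end{theorem}

For $\cS\subsetneq\cV$, let $\cS^*$ be the set of least conductance among the nonempty proper subsets of $\cV$ that contain $\cS$. If there are several, any fixed rule may choose one. The main theorem of~\cite[Section~4.5]{LFLH}, with a better constant, is as follows.

\begin{theorem}[Quadratic optimality]\label{thm:main}
Draw $\cS$ uniformly from the subsets of $\cV$, and condition on the event that
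\[
\text{(1) }\ \vol(\cS^*)\le\tfrac12\qquad\text{and}\qquad\text{(2) }\ (\cS^*\setminus\cS)^*=\cS^*.
\]
Let $\alpha=\Phi(\cS^*)$. Then, with probability at least $\frac12$,
\[
\Phi(pr(\alpha,\psi_\cS))<\sqrt{170\,\Phi(\cS^*)}.
\]
(Proof in Appendix~\ref{pf:main})
\end{theorem}

This contains both assertions of~\cite{LFLH}: the bound $O(\sqrt{\Phi(\cS^*)})$ for $\vol(\cS^*)\le\frac12$, and the bound $\sqrt{235\,\Phi(\cS^*)}$ for $\vol(\cS^*)\le\frac13$. Indeed, the proof gives probability at least $\frac12$ for each value of $\cS^*$ separately, so one may condition further on its volume.

\section{Related Works}

\noindent\textbf{PageRank Sweeps.}
The statement of Theorem~\ref{thm:main}, up to its constant, and the pairing of $\cS$ with $\cS^*\setminus\cS$ are due to Li, Fu, Liu and He~\cite{LFLH}. From each pair they keep the set that leaks less PageRank out of $\cS^*$, whereas we keep the one with larger volume. Andersen and Chung~\cite{AC07} removed the Lov\'asz--Simonovits curve from the classical ACL analysis; see also~\cite[Section~3]{KLL16}. Their argument iterates a bound on drops in PageRank along a growing sequence of sweep sets. It treats single seeds in undirected graphs and keeps the logarithm, so it does not give Theorem~\ref{thm:main}. Summing the PageRank equation over a set is a familiar device, applied to the target cluster in~\cite{ACL06,LFLH} and to a sweep set in~\cite{AC07}. Lemma~\ref{lem:tail} applies it to the target cluster \emph{minus} a sweep set. We know of no earlier appearance of that lemma.

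\smallskip
\noindent\textbf{Spectral Arguments.}
Lemma~\ref{lem:cheeger} and its proof are standard. They go back to Lawler and Sokal~\cite{LS88}, Sinclair and Jerrum~\cite{SJ89} and Mihail~\cite{Mih89}, and Chung~\cite{Chu05} formulated the inequality for directed graphs. The plan of showing that a diffusion has small energy and large norm, and then rounding it, is also known. Kwok, Lau and Lee~\cite[Section~4]{KLL16}, following Arora, Barak and Steurer~\cite{ABS10}, use it for random walks on undirected graphs. Mahoney, Orecchia and Vishnoi~\cite{MOV12} apply Cheeger rounding to a generalized PageRank vector of an undirected graph, whose parameter is set by an optimization problem. Here the parameter is prescribed and the walk need not be reversible.

\smallskip
\noindent\textbf{Guarantees without Logarithms.}
On undirected graphs, Zhu, Lattanzi and Mirrokni~\cite{ZLM13} improve the ACL bound for clusters that are well connected internally. Fountoulakis, Wang and Yang~\cite{FWY20} obtain a square-root guarantee when the seeds overlap a constant fraction of the cluster, as in Theorem~\ref{thm:det}. Their result concerns a different, nonlinear diffusion.

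\section{Conclusion}

The quadratic optimality of GeneralACL and HyperACL follows from one identity, two test functions and the Cheeger computation. The underlying bound is deterministic, and its constant is absolute for all clusters of volume at most $\frac12$. Randomness serves only to place half of the cluster's volume in the seed set.

\begin{thebibliography}{99}

\bibitem{AC07}
R.~Andersen and F.~Chung. Detecting sharp drops in PageRank and a simplified local partitioning algorithm. In \emph{TAMC}, 2007.

\bibitem{ACL06}
R.~Andersen, F.~Chung and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 475--486, 2006.

\bibitem{ACL08}
R.~Andersen, F.~Chung and K.~Lang. Local partitioning for directed graphs using PageRank. \emph{Internet Mathematics} 5, 2008.

\bibitem{ABS10}
S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. In \emph{FOCS}, 2010.

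\bibitem{CR19}
U.~Chitra and B.~Raphael. Random walks on hypergraphs with edge-dependent vertex weights. In \emph{ICML}, 2019.

\bibitem{Chu05}
F.~Chung. Laplacians and the Cheeger inequality for directed graphs. \emph{Annals of Combinatorics} 9, 1--19, 2005.

\bibitem{FWY20}
K.~Fountoulakis, D.~Wang and S.~Yang. $p$-norm flow diffusion for local graph clustering. In \emph{ICML}, 2020. arXiv:2005.09810.

\bibitem{KLL16}
T.~C.~Kwok, L.~C.~Lau and Y.~T.~Lee. Improved Cheeger's inequality and analysis of local graph partitioning using vertex expansion and expansion profile. In \emph{SODA}, 2016. arXiv:1504.00686.

\bibitem{LS88}
G.~Lawler and A.~Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Transactions of the AMS} 309, 1988.

\bibitem{LFLH}
Z.~Li, D.~Fu, H.~Liu and J.~He. Local clustering on complex graphs and complex hypergraphs. In \emph{KDD}, 2026. arXiv:2412.03008.

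\bibitem{LS90}
L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \emph{FOCS}, 1990.

\bibitem{MOV12}
M.~Mahoney, L.~Orecchia and N.~Vishnoi. A local spectral method for graphs: with applications to improving graph partitions and exploring data graphs locally. \emph{JMLR} 13, 2012. arXiv:0912.0681.

\bibitem{Mih89}
M.~Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In \emph{FOCS}, 1989.

\bibitem{SJ89}
A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation} 82, 1989.

\bibitem{ZLM13}
Z.~A.~Zhu, S.~Lattanzi and V.~Mirrokni. Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132, 2013.

\end{thebibliography}

\appendix

\section{Proofs}\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:cheeger}}\label{pf:cheeger}

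\begin{proof}
Let $m$ be a median of $f$, so that $\{f>m\}$ and $\{f<m\}$ each have volume at most $\frac12$. Put $g=(f-m)|f-m|$. Each $\cT_t=\{g>t\}$ is a level set of $f$, hence is $\emptyset$, $\cV$ or a sweep set. Therefore $|\partial\cT_t|\ge\sigma\vol(\cT_t)$ for $t\ge0$, and $|\partial\cT_t|\ge\sigma\vol(\bar\cT_t)$ for $t<0$. A pair $(u,v)$ leaves $\cT_t$ exactly when $g(v)\le t<g(u)$. Integrating over $t$ gives
\[
\sigma\|f-m\|^2=\sigma\sum_v\phi(v)|g(v)|\le\int_{\mathbb R}|\partial\cT_t|\,dt=\sum_{u,v}Q_{u,v}\max\bigl(g(u)-g(v),0\bigr).
\]
By~\eqref{eq:flow}, the last sum equals $\frac12\sum_{u,v}Q_{u,v}|g(u)-g(v)|$. For real $a,b$ we have $\bigl|a|a|-b|b|\bigr|\le|a-b|\,(|a|+|b|)\le|a-b|\sqrt{2a^2+2b^2}$. So, by Cauchy--Schwarz,
\[
\sigma\|f-m\|^2\le\frac12\sqrt D\,\Bigl(\sum_{u,v}Q_{u,v}\bigl(2(f(u)-m)^2+2(f(v)-m)^2\bigr)\Bigr)^{1/2}=\sqrt D\,\|f-m\|.
\]
Thus $\sigma\|f-m\|\le\sqrt D$. Finally, $\|f-1\|\le\|f-m\|$, because $f$ has mean $1$.
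\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{pf:upper}

\begin{proof}
Take $h=f$ and $t=0$ in~\eqref{eq:balance}. The right side is $D/2$, by the identity $2a(a-b)=(a-b)^2+(a^2-b^2)$ and by~\eqref{eq:flow} applied to $f^2$. On the left side, $\sum_vp(v)f(v)=\|f\|^2\ge1$. Hence, by Cauchy--Schwarz,
\[
D\le2\beta\sum_vs(v)\bigl(f(v)-1\bigr)\le2\beta X.
\]
Keeping only the terms $v\in\cS$ shows that $\|f-1\|^2\ge\vol(\cS)X^2$. Lemma~\ref{lem:cheeger} now gives $\sigma^2\vol(\cS)X^2\le2\beta X$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{pf:tail}

\begin{proof}
Let $\cU=\cC\cap\{f\le t\}$ and take $h=\mathbf 1_\cU$ in~\eqref{eq:balance}. Consider the product $(f(u)-t)(h(u)-h(v))$.
\begin{itemize}
\item If $u\in\cC$, it is at most $0$: either $f(u)\le t$ and $h(u)=1$, or $f(u)>t$ and $h(u)=0$.
\item If $u\notin\cC$, it equals $(t-f(u))h(v)$, which is at most $t\,\mathbf 1_\cC(v)$.
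\end{itemize}
Hence $\beta\bigl(s(\cU)-p(\cU)\bigr)\le t|\partial\bar\cC|=t|\partial\cC|$. Since $f\le t$ on $\cU$, we have $p(\cU)\le t\vol(\cC)$. Since $s$ is supported in $\cC$, we have $s(\cU)=s(\{f\le t\})$. Together these give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{pf:det}

\begin{proof}
Conductances are at most $1$, so the case $\alpha=1$ is trivial. For $\alpha<1$ we use the notation of Section~\ref{sec:balance}. Put $\rho=\frac32\vol(\cC)\le\frac34$. Since $|\partial\cC|=\alpha\vol(\cC)$ and $\beta\ge2\alpha$, Lemma~\ref{lem:tail} gives $s(\{f>t\})\ge1-\rho t$. Therefore
\[
X^2\ge\int_1^\infty2(t-1)\,s(\{f>t\})\,dt\ge\int_1^{1/\rho}2(t-1)(1-\rho t)\,dt=\frac{(1-\rho)^3}{3\rho^2}\ge\frac1{432\vol(\cC)^2}.
\]
As $432<21^2$, we get $1/X<21\vol(\cC)$. With $r=\vol(\cC)/\vol(\cS)\ge1$, Lemma~\ref{lem:upper} yields $\sigma^2<42\beta r$, that is, $(1-\alpha)\sigma^2<84\alpha r$. Adding $\alpha\sigma^2\le\alpha r$ gives $\sigma^2<85\alpha r$.
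\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Fix a value $\cC$ of $\cS^*$ with $\vol(\cC)\le\frac12$. The seed sets that have this value and satisfy~(2) are the sets $\cS\subseteq\cC$ with $\cS^*=(\cC\setminus\cS)^*=\cC$. This family splits into pairs $\{\cS,\cC\setminus\cS\}$. One member of each pair has volume at least $\frac12\vol(\cC)$, and in particular is nonempty. By Theorem~\ref{thm:det}, it satisfies the required bound. All seed sets are equally likely, so the bound holds with probability at least $\frac12$ given $\cC$. Averaging over $\cC$ finishes the proof.
\end{proof}

The empty set has no starting distribution and is counted above as a failure. Excluding it can only raise the probability.

\section{Discussions}\label{ap:discussion}

Nothing in this appendix is needed for the proofs.

\subsection{The Role of the Optimality Condition}

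Theorem~\ref{thm:det} does not require $\cC$ to be optimal in any sense. Condition~(2) serves only to make the family of seed sets closed under complementation in $\cC$. The same conclusion therefore holds for a uniform member of any such family. One example is the family of all subsets of $\cC$. Another, which needs no tie-breaking rule, is the family of $\cS\subseteq\cC$ for which $\cC$ is one of the optimal supersets of both $\cS$ and $\cC\setminus\cS$.

\subsection{Why We Do Not Measure the Mass Kept in the Cluster}

The argument of~\cite{LFLH} first shows that $p(\cS^*)\ge\frac12$ and then works with the excess $p(\cS^*)-\vol(\cS^*)$. This gives no positive excess when $\vol(\cS^*)=\frac12$, a case that Lemma~\ref{lem:tail} handles with no extra work.

Moreover, excess mass alone does not force a good sweep set. The theorem of~\cite[Section~4.3]{LFLH} asserts that if $p=pr(\alpha,s)$ and $\delta=p(\cT)-\vol(\cT)>z$ for some set $\cT$ and some $z\le1/e$, then
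\begin{equation}\label{eq:false}
\Phi(p)<\sqrt{\frac{9\alpha\ln(1/z)}{\delta-z}}.
\end{equation}
Consider the walk on $\{0,\dots,2n\}$ that moves up with probability $\frac23$ and down with probability $\frac13$, and stays put when the move is impossible. Here $\phi(i)$ is proportional to $2^i$. Given a cut, let $i$ be the largest vertex on the side that does not contain $2n$. That side has boundary at least $\frac23\phi(i)$ and volume less than $2\phi(i)$. So every cut has conductance greater than $\frac13$.

Now take $s=\psi_{\{0\}}$, $\alpha=\frac1{200}$, $z=1/e$ and $\cT=\{0,\dots,n\}$. As $n\to\infty$, we have $p(\cT)\ge1-(1-\alpha)^{n+1}\to1$ and $\vol(\cT)\to0$. The right side of~\eqref{eq:false} tends to a number below $0.27$, so~\eqref{eq:false} fails for large $n$. The gap lies in the induction behind~\cite[Section~4.2]{LFLH}. Its hypothesis is stated for volumes in a range $[\theta,1-\theta]\cup\{0,1\}$, but it is applied at volumes that can lie outside this range. Our argument does not meet this difficulty, because Lemma~\ref{lem:upper} takes the volume of the seed set into account.

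\end{document}
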